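\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\textup{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RF}{\textup{RF}}
\newcommand{\NTK}{\textup{NTK}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{Feature Alignment by Counting Dimensions: \\ A Short Proof for Random and NTK Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolating models memorize parts of their training samples that are unrelated to the label. Bombari and Mondelli express this effect through the \emph{feature alignment}, and their two main theorems describe it for random features (RF) and for the neural tangent kernel (NTK). Their proofs rest on lower bounds for the smallest eigenvalue of the kernel. In this paper, we treat both models with one short argument that needs no such bound. Its place is taken by the fact that the training features span at most $N$ dimensions, together with the Cauchy--Schwarz inequality. We obtain the RF theorem in full, under weaker assumptions. We obtain the NTK theorem, again under weaker assumptions, when the sample size $N$ grows faster than the input dimension $d$ or the derivative of the activation has zero Gaussian mean. In the remaining case, we show that the original statement is false and we compute the correct value.
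\end{abstract}

\section{Introduction}

A model that fits its training set exactly can tie the label of a sample to an irrelevant part of that sample, such as the background of an image. Bombari and Mondelli \cite{BM} study this for inputs $z=[x,y]$ made of a core feature $x$ and an independent spurious feature $y$. They query the trained model at a point $z_1^s$ that shares only its spurious part with the training sample $z_1$. The influence of $z_1$ on the output at $z_1^s$ turns out to be its influence on the output at $z_1$, multiplied by a geometric factor $\mathcal F(z_1^s,z_1)$ called the feature alignment. Their main results, Theorems 1 and 2 of \cite{BM}, assert that this factor concentrates on a positive value for RF and NTK regression.

The difficulty is that $\mathcal F$ involves the projector $P$ onto the span of the other training features. In \cite{BM}, $P$ is written through the inverse of the kernel matrix, which then has to be controlled. This calls for the eigenvalue bounds of \cite{BAM,BKM} and the matrix Chernoff inequality \cite{Tropp}. The argument also uses a Hanson--Wright inequality for dependent coordinates \cite{Adamczak}, and it handles the two models separately, over twenty lemmas.

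Our proof uses none of these results. It relies on two properties of $P$ that hold by definition:
\begin{enumerate}
\item $P$ has \emph{rank less than $N$} and does not depend on $z_1$. The non-linear part of a fresh feature vector is spread over many more than $N$ directions, so $P$ captures almost none of it.
\item $I-P$ \emph{annihilates the other training features}. This removes the constant part of the feature map and, for the NTK with $N\gg d$, the linear part too.
\end{enumerate}
The only outside tools are the orthogonality of Hermite polynomials, the scalar Bernstein inequality, and the textbook bound on a sample covariance in $\R^d$. They are stated in Appendix \ref{app:facts}.

The contributions are the following:
\begin{itemize}
\item We derive one formula for the alignment that covers both models, see Lemma \ref{lemma:main}. Theorem 1 of \cite{BM} follows in a few lines, with no upper bound on the width, see Theorem \ref{thm:RF}.
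\item We prove Theorem 2 of \cite{BM} when $N/d\to\infty$ or the zeroth Hermite coefficient $\mu_0'$ of $\phi'$ vanishes, see Theorem \ref{thm:NTK}. This condition is absent from \cite{BM}, but it cannot be dropped: for every activation with $\mu'_0\neq0$ and every $N=\mathcal O(d)$, Proposition \ref{prop:prop} gives the correct value and a counterexample to the original statement.
\end{itemize}

\section{Related work}

\paragraph{Feature alignment.}
The problem and the two statements are due to \cite{BM}, and we know of no other proof of them. We keep several ideas from that paper: splitting the feature map by Hermite degree, removing the constant by averaging the training features (Lemma D.3 there), showing that the non-linear part is almost orthogonal to the training span (Lemmas D.4 and E.8), and noting that the shared block $y_1$ contributes a non-negative term (Lemma D.5). What changes is how the projector is handled. No lemma of \cite{BM} is used in our proofs.

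\paragraph{Dimension lower bounds.}
A subspace of small dimension cannot approximate many nearly orthogonal vectors. This principle underlies lower bounds for linear and kernel methods \cite{Barron,KMS,HSSV}, see \cite{Hsu} for a short account, and our Lemma \ref{lemma:rank} is a version of it. We reach high moments through tensor powers, as in the proof of the Welch bounds \cite{Welch} given in \cite{DHC}. We claim no novelty for the inequality, only for its use in place of the eigenvalue bounds.

\paragraph{Random features and neural tangent kernel.}
In high dimension, an inner-product kernel matrix behaves like a linear kernel plus a multiple of the identity \cite{EK}. Reductions of this type, based on operator-norm concentration of the kernel, are proved for RF regression on nearly orthogonal data in \cite{WZ} and for NTK regression on spherical data in \cite{MZ}. The ridge parameter that appears in Proposition \ref{prop:prop} is the self-induced regularization identified in \cite{MZ}.

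\section{Preliminaries}\label{sec:prel}

\paragraph{Notation.}
We write $\norm{\cdot}$, $\opnorm{\cdot}$ and $\norm{\cdot}_F$ for the Euclidean, operator and Frobenius norms, and $\norm{X}_{L^a}=(\E|X|^a)^{1/a}$. Limits are taken as $N\to\infty$, with the dimensions depending on $N$ and the activation $\phi$ fixed. The constants $C,c>0$ do not depend on $N,d,k$, and every $o(\cdot)$ term is bounded by a deterministic sequence of that order. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-\exp(-c\log^2N)$ for large $N$. We set
\[
n:=N-1,\qquad q:=\lceil\log^2N\rceil .
\]
By Markov's inequality, $\PP(|X|>e\norm{X}_{L^q})\le e^{-q}$. Thus, $L^q$ bounds on $\mathcal O(N^2)$ random variables hold simultaneously w.h.p., up to a factor $e$. We use this without further comment.

\paragraph{Setting.}
The data model is the one of \cite{BM}.

\begin{assumption}[Data distribution]\label{ass:data}
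The samples $z_i=[x_i,y_i]\in\R^{d_x}\times\R^{d_y}$, $1\le i\le N$, are i.i.d.\ with law $\mathcal P_Z=\mathcal P_X\times\mathcal P_Y$. The laws $\mathcal P_X$ and $\mathcal P_Y$ have mean zero and are supported on the spheres of radius $\sqrt{d_x}$ and $\sqrt{d_y}$. Under either of them, every $1$-Lipschitz $f$ satisfies $\PP(|f-\E f|>t)\le2e^{-ct^2}$ for all $t>0$.
\end{assumption}

Let $d=d_x+d_y$ and $\alpha=d_y/d$, and let $Z_{-1}\in\R^{n\times d}$ have rows $z_2,\dots,z_N$. The spurious sample is $z_1^s=[x,y_1]$, with $x\sim\mathcal P_X$ independent of everything else. The weights $W\in\R^{k\times d}$ (called $V$ and $W_0$ in \cite{BM}) have i.i.d.\ $\mathcal N(0,1/d)$ entries and are independent of the data. The two feature maps are
\begin{equation}\label{eq:maps}
\varphi_\RF(z)=\frac{\phi(Wz)}{\sqrt k},\qquad \varphi_\NTK(z)=\frac{z\otimes\phi'(Wz)}{\sqrt{dk}} .
\end{equation}
We denote by $\mu_l$ and $\mu_l'$ the coefficients of $\phi$ and $\phi'$ in the orthonormal Hermite basis.

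\paragraph{Feature alignment.}
Let $P$ be the orthogonal projector onto the span of $\varphi(z_2),\dots,\varphi(z_N)$, and let $Q=I-P$. The feature alignment is
\begin{equation}\label{eq:align}
\mathcal F(z_1^s,z_1):=\frac{\ip{Q\varphi(z_1^s)}{Q\varphi(z_1)}}{\norm{Q\varphi(z_1)}^2}.
\end{equation}
It is invariant under rescaling $\varphi$, so the normalizations in \eqref{eq:maps} have no effect on it.

\section{Rank and feature alignment}\label{sec:rank}

The following inequality replaces all spectral information on the kernel.

\begin{lemma}\label{lemma:rank}
Let $u,u'$ be i.i.d.\ bounded random vectors, and let $R$ be a fixed orthogonal projector of rank at most $D$. Then, for every integer $a\ge1$,
\begin{equation}\label{eq:rank}
\E\norm{Ru}^{2a}\le D^{a/2}\big(\E\ip{u}{u'}^{2a}\big)^{1/2}.
\end{equation}
\end{lemma}

In words, $Ru$ is small as soon as the inner product of two independent copies of $u$ is much smaller than $D^{-1/2}$. To apply this, we split the feature map into a constant, a linear map and a remainder,
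\begin{equation}\label{eq:split}
\varphi(z)=b+Tz+\psi(z),
\end{equation}
with the following notation for the two models.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccccc}
\toprule
 & $m$ & $\sigma$ & $b$ & $Tz$ & $\beta$ & $H(\rho)$\\
\midrule
RF & $0$ & $\phi$ & $\mu_0\mathbf 1_k/\sqrt k$ & $\mu_1Wz/\sqrt k$ & $\mu_1$ & $\sum_{l\ge2}\mu_l^2\rho^l$\\
NTK & $1$ & $\phi'$ & $0$ & $\mu_0'\,z\otimes\mathbf 1_k/\sqrt{dk}$ & $\mu_0'$ & $\sum_{l\ge1}{\mu_l'}^2\rho^{l+1}$\\
\bottomrule
\end{tabular}
\end{center}
For two inputs with correlation $\rho$, the expected kernels of $T$ and $\psi$ are $\beta^2\rho$ and $H(\rho)$. For two independent inputs, $\ip{\psi(z)}{\psi(z')}$ will be of order at most
\[
\delta:=\frac qd+\Big(\frac qd\Big)^{m/2}\sqrt{\frac qk}.
\]
Finally, we measure how much of the linear part survives the projection by
\[
r_x:=\E_{x}\norm{QT[x,0]}^2,\qquad r_y:=\E_{y}\norm{QT[0,y]}^2,\qquad r:=r_x+r_y=\E_z\norm{QTz}^2,
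\]
where $z=[x,y]\sim\mathcal P_Z$ is a fresh sample. These quantities depend only on $W$ and $Z_{-1}$.

\begin{lemma}\label{lemma:main}
Let Assumption \ref{ass:data} hold. In either model, suppose that $\sigma$ is Lipschitz, $H(1)>0$, $q=o(k)$ and $\sqrt N\delta=o(1)$. Then, w.h.p., $r\le\beta^2+o(1)$, $\norm{Q\varphi(z_1)}^2=H(1)+r+o(1)$, and
\begin{equation}\label{eq:main}
\mathcal F(z_1^s,z_1)=\gamma+o(1),\qquad\text{where}\quad\gamma:=\frac{H(\alpha)+r_y}{H(1)+r_x+r_y}.
\end{equation}
\end{lemma}

The invertibility of the kernel matrix, which \cite{BM} needs in order to define the trained model, comes as a by-product. Indeed, by symmetry and a union bound, w.h.p.\ no training feature lies in the span of the others.

\paragraph{Proof sketch.} Each term of \eqref{eq:split} takes one step. The complete proofs of both lemmas are in Appendix \ref{app:main}.

\emph{\underline{Step 1: The constant part.}} The vector $b$ is close to the average of the training features, so $Qb\approx0$.

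\emph{\underline{Step 2: The non-linear part.}} Lemma \ref{lemma:rank} gives $\norm{P\psi(z)}^2\le C\sqrt N\delta$ for a fresh $z$, so $Q\psi(z)\approx\psi(z)$. This part contributes $H(\alpha)$ to the numerator of \eqref{eq:align} and $H(1)$ to the denominator.

\emph{\underline{Step 3: The linear part.}} By Lipschitz concentration, this part contributes its means $r_y$ and $r$.

\section{Main result for random features}\label{sec:rf}

\begin{assumption}[Over-parameterization and high-dimensional data]\label{ass:rf}
\[
N\log^2N=o(k),\qquad N\log^4N=o(d^2).
\]
\end{assumption}

This is implied by the conditions $N\log^3N=o(k)$ and $k\log^4k=o(d^2)$ of \cite{BM}. Their further condition $\sqrt d\log d=o(k)$ is not needed.

\begin{assumption}[Activation function]\label{ass:actrf}
The function $\phi$ is Lipschitz and not affine.
\end{assumption}

\begin{theorem}\label{thm:RF}
Under Assumptions \ref{ass:data}, \ref{ass:rf} and \ref{ass:actrf}, there is $\gamma_\RF\le1$, depending only on $W$ and $Z_{-1}$, such that
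\begin{equation}
|\mathcal F_\RF(z_1^s,z_1)-\gamma_\RF|=o(1)
\end{equation}
with probability at least $1-\exp(-c\log^2N)$. With the same probability over $W$ and $Z_{-1}$,
\begin{equation}\label{eq:lb}
\gamma_\RF>\frac{\sum_{l\ge2}\mu_l^2\alpha^l}{\sum_{l\ge1}\mu_l^2}-o(1).
\end{equation}
\end{theorem}

\begin{proof}
Assumption \ref{ass:rf} gives $q=o(k)$ and $N\delta^2\le2Nq^2/d^2+2Nq/k=o(1)$, and Assumption \ref{ass:actrf} gives $H(1)>0$. We apply Lemma \ref{lemma:main} and take $\gamma_\RF:=\gamma$, which is at most $1$ since $H(\alpha)\le H(1)$. The event $r\le\mu_1^2+o(1)$ is determined by $W$ and $Z_{-1}$. On it, $\gamma\ge H(\alpha)/(H(1)+\mu_1^2+o(1))$, which gives \eqref{eq:lb}.
\end{proof}

\section{Main result for NTK features}\label{sec:ntk}

\begin{assumption}[Over-parameterization and sample size]\label{ass:ntk}
\[
N\log^4N=o(kd),\qquad N\log^4N=o(d^2),\qquad N>d.
\]
\end{assumption}

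This is implied by the conditions $N\log^8N=o(kd)$, $k=\mathcal O(d)$ and $N>d$ of \cite{BM}.

\begin{assumption}[Activation function]\label{ass:actntk}
The derivative $\phi'$ is Lipschitz and not constant.
\end{assumption}

\begin{theorem}\label{thm:NTK}
Let Assumptions \ref{ass:data}, \ref{ass:ntk} and \ref{ass:actntk} hold with $\alpha\in(0,1)$, and set
\[
\gamma_\NTK:=\alpha\,\frac{\sum_{l\ge1}{\mu_l'}^2\alpha^l}{\sum_{l\ge1}{\mu_l'}^2}\in(0,1).
\]
If $N/d\to\infty$ or $\mu_0'=0$, then, with probability at least $1-\exp(-c\log^2N)$,
\begin{equation}\label{eq:ntk}
|\mathcal F_\NTK(z_1^s,z_1)-\gamma_\NTK|=o(1).
\end{equation}
Without either condition, the left-hand side is at most $C\sqrt{d/N}+o(1)$ with the same probability.
\end{theorem}

The failure probability in \cite{BM} has an additional term $N\exp(-c\log^2k)$, which does not arise here. The proof consists in showing that $r$ is small. For this we use Lemma \ref{lemma:rank} a second time, now on the empirical distribution of the training set.

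\begin{proof}
Here $\delta=q/d+q/\sqrt{dk}$, so $\sqrt N\delta=o(1)$. Moreover, $q=o(k)$ because $N>d$, and $H(1)>0$. Hence Lemma \ref{lemma:main} applies. We have $\gamma_\NTK=H(\alpha)/H(1)\in(0,\alpha^2]$, and
\begin{equation}\label{eq:gap}
\gamma-\gamma_\NTK=\frac{r_y-\gamma_\NTK\,r}{H(1)+r},
\end{equation}
which is at most $r/H(1)$ in absolute value. If $\mu'_0=0$, then $T=0$ and $r=0$. It remains to show that $r\le C\sqrt{d/N}+o(1)$ w.h.p.

Let $R$ be the projector onto the range of $QT$. It has rank at most $d$ and satisfies $R=RQ$, so that $RT=QT$. For $i\ge2$ we have $R\varphi(z_i)=0$, that is,
\[
QTz_i=-R\psi(z_i).
\]
We apply Lemma \ref{lemma:rank} with $a=1$ and $u$ uniform on $\psi(z_2),\dots,\psi(z_N)$. W.h.p.,
\[
\hat r:=\frac1n\sum_{i\ge2}\norm{QTz_i}^2\le\sqrt d\,\Big(\frac1{n^2}\sum_{i,j\ge2}\ip{\psi(z_i)}{\psi(z_j)}^2\Big)^{1/2}\le C\sqrt{\frac dn}+C\sqrt d\,\delta,
\]
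since the inner products are $\mathcal O(1)$ for $i=j$ and $\mathcal O(\delta)$ for $i\ne j$, see \eqref{eq:entries} and \eqref{eq:offdiag}. The last term is $o(1)$, as $d<N$.

Let $\Sigma=\E zz^\top$ and $\hat\Sigma=Z_{-1}^\top Z_{-1}/n$. The matrix $T^\top QT$ is positive semi-definite with trace at most $\norm{T}_F^2=\beta^2$. Thus, by the covariance bound \eqref{eq:cov} and $n\ge d$, w.h.p.,
\[
r-\hat r=\tr\big(T^\top QT(\Sigma-\hat\Sigma)\big)\le\beta^2\opnorm{\Sigma-\hat\Sigma}\le C\sqrt{d/n}.\qedhere
\]
\end{proof}

\paragraph{Discussion.}
Theorem 2 of \cite{BM} claims \eqref{eq:ntk} also when $\mu_0'\ne0$ and $N/d$ stays bounded. The next result, proved in Appendix \ref{app:prop}, settles this case. It plays no role in the proofs of Theorems \ref{thm:RF} and \ref{thm:NTK}. Let $\Sigma_x,\Sigma_y\in\R^{d\times d}$ be the covariances of $[x,0]$ and $[0,y]$.

\begin{proposition}\label{prop:prop}
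Let Assumptions \ref{ass:data}, \ref{ass:ntk} and \ref{ass:actntk} hold with $N=\mathcal O(d)$, and set
\[
M:=\Big(I+\frac{\beta^2}{H(1)\,d}Z_{-1}^\top Z_{-1}\Big)^{-1},\qquad \bar r_x:=\frac{\beta^2}{d}\tr(M\Sigma_x),\qquad\bar r_y:=\frac{\beta^2}{d}\tr(M\Sigma_y).
\]
Then, w.h.p.,
\begin{equation}\label{eq:correct}
\mathcal F_\NTK(z_1^s,z_1)=\frac{H(\alpha)+\bar r_y}{H(1)+\bar r_x+\bar r_y}+o(1).
\end{equation}
If, in addition, $\beta=\mu_0'\ne0$, $d_x=d_y$, and $x,y$ are uniform on their spheres, then, with probability at least $1/2-o(1)$,
\begin{equation}\label{eq:counter}
\mathcal F_\NTK(z_1^s,z_1)\ge\gamma_\NTK+\frac{1}{4\,(1+H(1)/\beta^2+N/d)}-o(1).
\end{equation}
\end{proposition}

For example, take these spherical data with $\phi'(t)=1+t$, $k=d$ and $N=2d$. All the assumptions of \cite[Theorem 2]{BM} hold, and that theorem predicts convergence in probability to $1/4$. Instead, \eqref{eq:counter} gives a value of at least $5/16-o(1)$.

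The discrepancy originates in the proof of Lemma E.4 of \cite{BM}. Its first display equates a sum of the form $\sum_i\zeta_i\,z_i\otimes v_i$ with $(\sum_i\zeta_iz_i)\otimes(\sum_jv_j)$, and these differ by the terms with $i\ne j$. The qualitative conclusion of \cite{BM} is unaffected. For the NTK we always have $r\le\beta^2$, so under their assumptions Lemma \ref{lemma:main} shows that the alignment concentrates on a value $\gamma$, independent of $z_1$ and $x$, with
\[
0<\frac{H(\alpha)}{H(1)+\beta^2}\le\gamma\le\frac{H(\alpha)+\beta^2}{H(1)+\beta^2}<1.
\]

\section{Conclusions}

The feature alignment of RF and NTK models can be computed without inverting the kernel. The non-linear part of a feature vector escapes the training span because that span has small dimension, and the training set enters only through the residuals $r_x,r_y$ of the linear part. The RF theorem of \cite{BM} is the statement that these residuals are non-negative and bounded. The NTK formula corresponds to their vanishing, which for $\mu_0'\neq0$ takes $N\gg d$ samples. Since Lemma \ref{lemma:rank} asks only for moments of the kernel at two independent inputs, it may also be useful for deeper feature maps, where eigenvalue bounds are harder to obtain.

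\appendix

\section{Standard facts}\label{app:facts}

\paragraph{Lipschitz concentration.}
Let $f$ be a function of at most three independent blocks, each with law $\mathcal P_X$ or $\mathcal P_Y$, and let $f$ be $\Lambda$-Lipschitz in each block. Then,
\begin{equation}\label{eq:lip}
\norm{f-\E f}_{L^a}\le C\Lambda\sqrt a\qquad(a\ge1).
\end{equation}
For one block, integrate the tail bound of Assumption \ref{ass:data}. For more blocks, average over one at a time, which preserves the Lipschitz constants, and use the triangle inequality. If $f\ge0$, then \eqref{eq:lip} also holds with $\norm{f}_{L^2}$ in place of $\E f$, because $0\le\norm{f}_{L^2}-\E f\le\norm{f-\E f}_{L^2}$. Taking $f$ linear shows that $z\sim\mathcal P_Z$ has sub-Gaussian norm at most $C$. In particular, $\opnorm{\E zz^\top}\le C$.

\paragraph{Hermite polynomials and Bernstein's inequality.}
Let $\tau,\zeta:\R\to\R$ be fixed Lipschitz functions with Hermite coefficients $\tau_l,\zeta_l$. Let $z,z'$ be fixed vectors of norm $\sqrt d$, and set $\rho=\ip{z}{z'}/d$. Then, in the probability space of $W$,
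\begin{equation}\label{eq:bern}
\Big\|\frac1k\ip{\tau(Wz)}{\zeta(Wz')}-\sum_{l\ge0}\tau_l\zeta_l\rho^l\Big\|_{L^a}\le C\sqrt{\frac ak}\qquad(1\le a\le k).
\end{equation}
Indeed, the first term is an average of $k$ independent copies of $\tau(g)\zeta(g')$, where $g,g'$ are standard Gaussians with correlation $\rho$. This product has mean $\sum_l\tau_l\zeta_l\rho^l$ \cite[Proposition 11.31]{OD}, and it is sub-exponential as both factors are sub-Gaussian. By Bernstein's inequality \cite[Theorem 2.8.1]{V18}, the average deviates from its mean by more than $t$ with probability at most $2\exp(-ck\min(t,t^2))$. Integrating this tail gives \eqref{eq:bern}.

\paragraph{Sample covariance.}
Let $v_1,\dots,v_j\in\R^d$ be i.i.d.\ with sub-Gaussian norm at most $C$. By \cite[Theorem 5.39 and Remark 5.40]{V12}, with probability at least $1-2e^{-cd}$,
\begin{equation}\label{eq:cov}
\Big\|\frac1j\sum_{i=1}^jv_iv_i^\top-\E v_1v_1^\top\Big\|_{\textup{op}}\le C\Big(\sqrt{\frac dj}+\frac dj\Big).
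\end{equation}
Since $\sqrt N\delta=o(1)$ implies $q=o(d)$, this holds w.h.p.\ wherever we use it.

\section{Proofs of Lemmas \ref{lemma:rank} and \ref{lemma:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lemma:rank}]
Let $S=\E uu^\top$, so that $\norm{S}_F^2=\E\ip{u}{u'}^2$. By Cauchy--Schwarz, $\E\norm{Ru}^2=\tr(RS)\le\sqrt D\,\norm{S}_F$, which is the case $a=1$. For general $a$, apply this case to the vector $u^{\otimes a}$ and the projector $R^{\otimes a}$, whose rank is at most $D^a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:main}]
We first record the size of the inner products. Both $Tz$ and $\psi(z)$ have the form $k^{-1/2}(z/\sqrt d)^{\otimes m}\otimes\tau(Wz)$ with $\tau$ Lipschitz. For $Tz$, the function $\tau$ is the Hermite component of $\sigma$ of degree $1-m$, and for $\psi(z)$ it is the sum of the higher components. Hence, by \eqref{eq:bern}, for fixed $z,z'$ of norm $\sqrt d$ and $\rho=\ip{z}{z'}/d$, each of
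\begin{equation}\label{eq:three}
\ip{Tz}{Tz'}-\beta^2\rho,\qquad\ip{Tz}{\psi(z')},\qquad\ip{\psi(z)}{\psi(z')}-H(\rho)
\end{equation}
has $L^{2q}$ norm over $W$ at most $C|\rho|^m\sqrt{q/k}$. Conditioning on the data, we get that, w.h.p.,
\begin{equation}\label{eq:entries}
\text{the quantities in \eqref{eq:three} are $o(1)$, uniformly over } z,z'\in\{z_1^s,z_1,\dots,z_N\}.
\end{equation}
If $z,z'\sim\mathcal P_Z$ are independent, then \eqref{eq:lip}, applied conditionally on $z'$, gives $\norm{\rho}_{L^{4q}}\le C\sqrt{q/d}$. As $|H(\rho)|\le H(1)\rho^2$, we obtain, in the joint probability space of $W,z,z'$,
\begin{equation}\label{eq:moment}
\norm{\ip{\psi(z)}{\psi(z')}}_{L^{2q}}\le H(1)\norm{\rho}_{L^{4q}}^2+C\norm{\rho}_{L^{2q}}^m\sqrt{q/k}\le C\delta.
\end{equation}
In the same way, $\norm{\ip{x}{x_1}/d}_{L^q}\le C\sqrt{q/d}$. Thus, w.h.p.,
\begin{equation}\label{eq:offdiag}
\max_{i\ne j}\frac{|\ip{z_i}{z_j}|}d=o(1),\qquad\max_{i\ne j}|\ip{\psi(z_i)}{\psi(z_j)}|\le C\delta,\qquad\frac{\ip{z_1^s}{z_1}}d=\alpha+o(1).
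\end{equation}

\emph{\underline{Step 1: The constant part.}} Let $u_i=Tz_i+\psi(z_i)$. For $i\ge2$ we have $Q\varphi(z_i)=0$, that is, $Qb=-Qu_i$. Averaging over $i$ and using \eqref{eq:entries} and \eqref{eq:offdiag}, w.h.p.,
\[
\norm{Qb}^2\le\frac1{n^2}\sum_{i,j\ge2}\ip{u_i}{u_j}=\frac{\beta^2+H(1)}{n}+o(1)=o(1).
\]

\emph{\underline{Step 2: The non-linear part.}} Each $z\in\{z_1,z_1^s\}$ has law $\mathcal P_Z$ and is independent of $(W,Z_{-1})$. We apply Lemma \ref{lemma:rank} conditionally on $(W,Z_{-1})$, with $R=P$, $u=\psi(z)$ and $a=q$. Taking expectations and using Jensen's inequality and \eqref{eq:moment},
\[
\E\norm{P\psi(z)}^{2q}\le(C\sqrt N\delta)^q.
\]
Hence, $\norm{P\psi(z_1)}$ and $\norm{P\psi(z_1^s)}$ are $o(1)$ w.h.p.

\emph{\underline{Step 3: The linear part.}} W.h.p., $\opnorm{T}^2\le C(1/d+1/k)=o(1/q)$. For RF this is \eqref{eq:cov} applied to the rows of $\sqrt d\,W$, and for the NTK $\opnorm{T}^2=\beta^2/d$. Condition on such a $W$ and on $Z_{-1}$. The three functions
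\[
\norm{QTz_1},\qquad\norm{QTz_1^s},\qquad\norm{QT(z_1-z_1^s)}
\]
are $\opnorm{T}$-Lipschitz in each of $x_1,y_1,x$. Since these blocks are independent and centered, the second moments are $r$, $r$ and $2r_x$. By \eqref{eq:lip} with $a=q$, the three functions are w.h.p.\ within $o(1)$ of $\sqrt r$, $\sqrt r$ and $\sqrt{2r_x}$. In particular, $\sqrt r\le\norm{Tz_1}+o(1)=|\beta|+o(1)$ by \eqref{eq:entries}, which is the first claim. As $r$ is bounded, squaring and polarizing gives
\begin{equation}\label{eq:linear}
\norm{QTz_1}^2=r+o(1),\qquad\ip{QTz_1^s}{QTz_1}=\tfrac12(r+r-2r_x)+o(1)=r_y+o(1).
\end{equation}

To conclude, let $z,z'\in\{z_1,z_1^s\}$ and work on the intersection of the events above. By Steps 1 and 2, $Q\varphi(z)$ differs from $QTz+\psi(z)$ by the vector $Qb-P\psi(z)$, whose norm is $o(1)$. By \eqref{eq:entries}, $Tz$ and $\psi(z)$ have bounded norms, and
\[
\ip{QTz}{\psi(z')}=\ip{Tz}{\psi(z')}-\ip{Tz}{P\psi(z')}=o(1).
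\]
Therefore,
\[
\ip{Q\varphi(z)}{Q\varphi(z')}=\ip{QTz}{QTz'}+H\big(\ip{z}{z'}/d\big)+o(1).
\]
The series $H$ has summable coefficients, so it is uniformly continuous on $[-1,1]$. By \eqref{eq:offdiag} and \eqref{eq:linear}, the numerator of \eqref{eq:align} is $H(\alpha)+r_y+o(1)$ and its denominator is $H(1)+r+o(1)$. Since $H(1)>0$, \eqref{eq:main} follows.
\end{proof}

\section{Proof of Proposition \ref{prop:prop}}\label{app:prop}

\begin{proof}[Proof of \eqref{eq:correct}]
All the estimates below hold w.h.p. Let $\lambda=H(1)$, and let $J:\R^d\to\R^{dk}$ be the isometry $Jv=v\otimes\mathbf 1_k/\sqrt k$, so that $T=\beta J/\sqrt d$. Let $\Phi$ and $\Psi$ have rows $\varphi(z_i)$ and $\psi(z_i)$, $i\ge2$. Then,
\[
\Phi=LJ^\top+\Psi,\qquad L:=\beta Z_{-1}/\sqrt d .
\]
As $d\le n=\mathcal O(d)$, \eqref{eq:cov} gives $\opnorm{Z_{-1}}=\mathcal O(\sqrt d)$ and $\opnorm{L}=\mathcal O(1)$. The rows of $\Psi J$ are $e_iz_i/\sqrt d$, where $e_i=\ip{\mathbf 1_k}{\phi'(Wz_i)}/k-\mu_0'$. By \eqref{eq:bern}, $\max_i|e_i|=o(1)$, and so
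\begin{equation}\label{eq:PsiJ}
\opnorm{\Phi J-L}=\opnorm{\Psi J}=o(1).
\end{equation}
By \eqref{eq:entries} and \eqref{eq:offdiag}, $\norm{\Psi\Psi^\top-\lambda I}_F^2\le o(n)+Cn^2\delta^2=o(d)$. With $G:=LL^\top+\lambda I$, it follows that
\[
\norm{\Phi\Phi^\top-G}_F\le2\sqrt n\,\opnorm{L}\opnorm{\Psi J}+\norm{\Psi\Psi^\top-\lambda I}_F=o(\sqrt d).
\]
Set $U=G^{-1/2}\Phi$. Then $P$ projects onto the range of $U^\top U$, whose non-zero eigenvalues are those of $UU^\top$. Hence,
\[
\norm{U^\top U-P}_F\le\norm{UU^\top-I}_F\le\lambda^{-1}\norm{\Phi\Phi^\top-G}_F=o(\sqrt d).
\]
By \eqref{eq:PsiJ}, the $d\times d$ matrix $J^\top U^\top UJ$ is within $o(1)$, in operator norm, of $L^\top G^{-1}L=I-M$. We conclude that $\norm{J^\top QJ-M}_F=o(\sqrt d)$. Since $r_x=\beta^2\tr(J^\top QJ\,\Sigma_x)/d$ and $\norm{\Sigma_x}_F\le C\sqrt d$, this gives $r_x=\bar r_x+o(1)$. Likewise $r_y=\bar r_y+o(1)$, and \eqref{eq:correct} follows from Lemma \ref{lemma:main}.
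\end{proof}

\begin{proof}[Proof of \eqref{eq:counter}]
The uniform laws satisfy Assumption \ref{ass:data} \cite[Theorem 5.1.4]{V18}, and $\Sigma_x+\Sigma_y=I$. As $\tr(Z_{-1}^\top Z_{-1})=nd$, Jensen's inequality on the eigenvalues gives
\[
\bar r:=\bar r_x+\bar r_y=\frac{\beta^2}d\tr M\ge\frac{\beta^2}{1+\beta^2n/(\lambda d)},\qquad\text{that is,}\qquad\frac{\lambda}{\bar r}\le\frac\lambda{\beta^2}+\frac nd .
\]
Exchanging the two halves of every sample preserves the law of $Z_{-1}$ and swaps $\bar r_x$ with $\bar r_y$. So $\bar r_y\ge\bar r/2$ with probability at least $1/2$. Recall that $\gamma_\NTK\le\alpha^2=1/4$. On this event, as in \eqref{eq:gap}, the ratio in \eqref{eq:correct} exceeds $\gamma_\NTK$ by
\[
\frac{\bar r_y-\gamma_\NTK\,\bar r}{\lambda+\bar r}\ge\frac1{4\,(1+\lambda/\bar r)}\ge\frac{1}{4\,(1+\lambda/\beta^2+N/d)}.\qedhere
\]
\end{proof}

\end{document}
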